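# What an Energy Budget Costs: Weighted Completion Time with Precedence Constraints under Convex Power Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the total weighted completion time of precedence-constrained jobs on speed scalable processors with a hard energy budget. For the makespan, classical approximation ratios based on linear lower bounds carry over to speed scaling [Bampis, Letsios and Lucarelli, SPAA'14]. Whether this extends to the average completion time was left open.

With every convex power function $P$ that has a maximum speed or grows superlinearly, we associate a constant $\rho(P)\in[2,\infty]$. On one processor without release dates, solving one convex program gives a $\rho(P)$-approximation. Any smaller constant ratio would give a $(2-\varepsilon)$-approximation for the classical fixed-speed problem, which is NP-hard under the Bansal–Khot variant of the unique games conjecture. The constant is $(2-\frac1\alpha)^{\alpha/(\alpha-1)}>2$ for $P(s)=s^\alpha$, it is $1+\sqrt R$ for two speeds with ratio $R$, and it is infinite for some $P$. The matching bounds extend to all $\ell_q$ norms of the completion times.

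On parallel processors with release dates we obtain the ratio $\rho(P)+O(\sqrt{\rho(P)})$. For $P(s)=s^\alpha$, we also transfer classical algorithms based on completion time linear programs to speed scaling, losing a factor $\rho(P)/2+\varepsilon$. This loss is optimal under the same assumption.

**Categories and Subject Descriptors**

F.2.2 [**Analysis of algorithms and problem complexity**]: Sequencing and scheduling

**Keywords**

Speed scaling; Precedence constraints; Weighted completion time; Hardness of approximation

## 1. INTRODUCTION

A processor can save energy by slowing down. In the *speed scaling* model of Yao et al. [21], running at speed $s$ draws power $P(s)$ for a convex function $P$. The usual choice is $P(s)=s^\alpha$ with $\alpha>1$. A processor that switches among finitely many speeds corresponds to a piecewise linear $P$. On a battery-powered device, the task is to find the best schedule within a fixed energy budget.

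For the makespan of precedence-constrained jobs on $m$ processors, Pruhs et al. [14] gave a polylogarithmic approximation. Bampis, Letsios and Lucarelli [2] improved the ratio to $2-\frac1m$, which is the classical fixed-speed guarantee. Their method works for every convex power function and every makespan algorithm analyzed against linear lower bounds. They asked whether it extends to the average completion time, as a way to understand how much difficulty energy adds to scheduling.

The basic classical problem with this objective is $1|prec|\sum w_jC_j$, which we call SUM. It has several 2-approximation algorithms [6, 7, 12]. Our lower bounds are reductions from SUM, and we interpret them through the following hypothesis.

> **(H)** For no $\varepsilon>0$ does SUM have a polynomial time $(2-\varepsilon)$-approximation algorithm.

Bansal and Khot [3] proved (H) assuming P $\ne$ NP and a variant of the unique games conjecture. We comment further on its status in Section 2.

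With an energy budget but without precedence constraints, Megow and Verschae [13] gave a PTAS for one processor; see also [8]. With precedence constraints, Carrasco et al. [5] gave constant ratios for general energy functions when energy is added to the objective instead of being budgeted. For $P(s)=s^\alpha$, Bampis et al. [1] obtained constant ratios under a budget for MapReduce jobs.

The closest earlier work is that of Schulz and Verschae [17] on precedence constraints with concave costs. For $P(s)=s^\alpha$, the single-processor problem can be rewritten as a fixed-speed problem with a concave cost (see [13]). Our upper bound for the weighted sum in that special case should therefore be regarded as essentially theirs. We know of no earlier tight bound for the budget problem.

We answer the question of [2] by determining the added difficulty for each power function. It is measured by a constant $\rho(P)$, defined in Section 2. On one processor without release dates, $\rho(P)$ is achievable, and under (H) no smaller constant is.

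| Processor | $\rho(P)$ |
|---|---|
| one speed | $2$ |
| $P(s)=s^3$ | $(5/3)^{3/2}\approx2.152$ |
| $P(s)=s^2$ | $9/4$ |
| $P(s)=s^\alpha$ | $(2-1/\alpha)^{\alpha/(\alpha-1)}\in(2,e)$ |
| two speeds with ratio $R$, the slower one more efficient | $1+\sqrt R$ |
| power $s^3$ at the speeds $1!,2!,3!,\dots$ only | $\infty$ |

Thus, under (H), the lossless transfer of [2] fails for every exponent $\alpha$. For some convex power functions no constant ratio is possible even on one processor, although the makespan is 2-approximable on any number of processors.

The same constant governs other environments. On parallel processors with release dates and without preemption, we obtain the ratio $(\sqrt{\rho(P)}+\sqrt2)^2+\varepsilon$. The conditional lower bound $\rho(P)$ holds for every number of processors, so the leading term is optimal as $\rho(P)$ grows.

For $P(s)=s^\alpha$ we also give a general framework. It turns a classical $\beta$-approximation, analyzed against a completion time linear program, into a $(\beta\rho(P)/2+\varepsilon)$-approximation under a budget. For the concurrent open shop with $\alpha=2$, this improves the ratio of [1] from $6.75+\varepsilon$ to $2.25+\varepsilon$.

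**Organization of the Paper.**
Section 2 proves the matching bounds for one processor and evaluates $\rho(P)$. Section 3 treats parallel processors. Section 4 presents the framework, and Section 4.1 applies it to open shops. Section 5 concludes.

## 2. THE THRESHOLD FOR ONE PROCESSOR

**Problem Statement and Notation.**
An instance of $\mathrm{SUM}_S$ has a set $\mathcal J$ of jobs with precedence constraints, $m$ identical processors and a budget $E$. Job $j$ has work $w_j\ge0$, a release date $r_j\ge0$ and an integer weight $a_j\ge0$. Jobs without successors have positive weight. We write $w(S)$ and $a(S)$ for sums over a set $S$, and put $A=a(\mathcal J)$.

For a fixed $q\in[1,\infty)$, we seek a non-preemptive schedule of energy at most $E$ that minimizes $(\sum_j a_jC_j^q)^{1/q}$. We assume that the instance is feasible and has positive total work, and we denote its optimum by $OPT$. In this section all release dates are zero.

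The power function $P$ is non-negative, continuous and convex, with $P(0)=0$. Either its domain is $[0,s_{\max}]$, or its domain is $[0,\infty)$ and $P(s)/s\to\infty$. Executing one unit of work in time $x$ takes energy
$$\varphi(x)=xP(1/x),$$
where $\varphi(x)=\infty$ if the speed $1/x$ is unavailable. The function $\varphi$ is closed, convex and non-increasing. By convexity, each job may be assumed to run at constant speed.

The least time per unit of work that energy $b$ per unit of work can buy is
$$h(b)=\min\{x:\varphi(x)\le b\}.$$
This function is positive and non-increasing. It is also right-continuous: if $b_i\downarrow b$, then $x=\lim h(b_i)$ satisfies $x\le h(b)$ and $\varphi(x)\le b$.

As in [2], we treat convex programs of polynomial size involving $P$ as solvable in polynomial time. For finitely many speeds and $q=1$, ours are linear programs. For $P(s)=s^\alpha$, an approximate solution followed by a uniform slowdown costs a factor $1+\varepsilon$. The lower bound does not use this convention.

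**Algorithm's Ingredients.**
A *profile* of length $W$ is a step function $x$ on $[0,W]$ with $\varphi(x(v))<\infty$ for all $v$. The value $x(v)$ is the time spent per unit of work once $v$ units have been done. Define
$$t(v)=\int_0^v x,\qquad b(x)=\frac1W\int_0^W\varphi(x(v))\,dv,$$
$$M(x)=h(b(x)),\qquad N_q(x)=\Big(\frac1W\int_0^W t(v)^q\,dv\Big)^{1/q}.$$
So $WM(x)$ is the time needed for the same work and energy at constant speed. Continuity of $\varphi$ and Jensen's inequality give
$$\varphi(M(x))=b(x),\qquad WM(x)\le t(W).\tag{1}$$
Our constant is
$$\rho_q(P)=\sup_x\frac{W\,M(x)}{N_q(x)},\qquad \rho(P)=\rho_1(P).\tag{2}$$
Stretching the domain of a profile does not change the ratio, so we may take $W=1$ in (2). Constant profiles show that $\rho(P)\ge2$.

The first ingredient shows that (2) applies to many parts of a schedule at once, with no accumulated loss.

**LEMMA 1.** *Let $x$ be a profile and let $0=v_0<v_1<\dots<v_k=W$. There is a profile $\hat x$ with the same energy, constant on each $(v_{i-1},v_i]$, whose time function satisfies*
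$$\hat t(v_i)^q\le\frac{\rho_q(P)^q}{v_i-v_{i-1}}\int_{v_{i-1}}^{v_i}t(v)^q\,dv\qquad\text{for all }i.$$

PROOF. Let $x_i$ be the restriction of $x$ to the $i$-th interval, and let $\hat x$ equal $M_i=M(x_i)$ there. By (1), the energy is unchanged and $\hat t(v_{i-1})\le c$, where $c=t(v_{i-1})$.

Form an auxiliary profile that has the value $M_i$ on an initial interval of length $c/M_i$ and then continues as $x_i$. Its average energy is $b(x_i)$ by (1), so its value of $M$ is $M_i$. For this profile, the numerator in (2) is
$$c+(v_i-v_{i-1})M_i\ \ge\ \hat t(v_i).$$
Its time function is at most $c$ on the initial interval. Afterwards it runs through the values of $t$ on $(v_{i-1},v_i]$, all of which are at least $c$. Hence its value of $N_q^q$ is at most the average of $t^q$ on that interval. Now apply (2). □

The second ingredient is Sidney's decomposition. An *ideal* is a set of jobs closed under taking predecessors. Jobs in an ideal of zero work can finish at time 0, so we remove them. Let $B_1$ be the largest non-empty ideal of maximum density $a(B_1)/w(B_1)$. Delete it and repeat, obtaining *blocks* $B_1,\dots,B_k$ of positive work and decreasing densities $d_1,\dots,d_k$.

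Put $v_i=w(B_1\cup\dots\cup B_i)$. Let $F$ be the continuous function with $F(0)=0$ and slope $d_i$ on $(v_{i-1},v_i)$.

**THEOREM 1.** [10, 18] *The blocks can be computed in polynomial time. Every ideal $I$ satisfies $a(I)\le F(w(I))$, and every ideal of the subinstance $B_i$ has weight at most $d_i$ times its work. At fixed speed, some optimal order for* SUM *processes $B_1,\dots,B_k$ one after the other.*

Given a feasible order, let $V_j$ be the work up to and including job $j$, and let $G(v)=a(\{j:V_j\le v\})$. Theorem 1 gives $G\le F$. If the order is executed with a profile $x$, then
$$\sum_j a_jC_j^q=\int_0^W (t^q)'(v)\,\big(A-G(v)\big)\,dv.\tag{3}$$

**The Algorithm.**
The order that we use is the classical one of [6, 12]. It does not depend on $P$, $q$ or $E$.

**Algorithm 1**

1. Compute the blocks, and take any feasible order that processes $B_1,\dots,B_k$ one after the other.
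2. For this order, choose processing times $p_j$ that minimize the objective subject to $\sum_j w_j\varphi(p_j/w_j)\le E$. This is a convex program.

**THEOREM 2.** *On one processor without release dates, Algorithm 1 is a $\rho_q(P)$-approximation for $\mathrm{SUM}_S$.*

PROOF. Let $x$ be the profile of an optimal schedule without idle time. By (3), the bound $G\le F$ and integration by parts,
$$OPT^q\ \ge\ \int_0^W t^qF'\ =\ \sum_i\frac{a(B_i)}{v_i-v_{i-1}}\int_{v_{i-1}}^{v_i}t^q .$$
Execute the algorithm's order with the profile $\hat x$ of Lemma 1. This respects the budget, and every job of $B_i$ finishes by $\hat t(v_i)$. Hence
$$\sum_ja_jC_j^q\le\sum_i a(B_i)\,\hat t(v_i)^q\le\rho_q(P)^q\,OPT^q.$$
The speeds chosen in Step 2 are at least as good. □

**A Matching Lower Bound.**
The classical factor 2 can be nearly attained only on a block whose optimal order releases weight almost in proportion to work. Such an order gains the most from starting fast and then slowing down. So any speed scaling algorithm that beats $\rho_q(P)$ must find an order that releases some weight early. Svensson [19] used SUM as a source of hardness in a similar spirit for the classical makespan problem.

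**THEOREM 3.** *Fix $P$, $q$, $m\ge1$ and a constant $r<\rho_q(P)$. Suppose that $\mathrm{SUM}_S$ on $m$ processors without release dates has a polynomial time $r$-approximation algorithm. Then* SUM *has a polynomial time $(2-\varepsilon)$-approximation algorithm for some $\varepsilon>0$.*

PROOF. Choose a profile $x$ of length 1 with $rN<M(x)$, where $N=N_q(x)$, and let $X=\max x$. By right-continuity of $h$, there are rationals $b\ge b(x)$ and $\delta\in(0,1)$ such that
$$r\,(N^q+\delta qX^q)^{1/q}<(1-\delta)^{1+1/q}\;h\!\left(\frac b{1-\delta}\right).\tag{4}$$
These constants do not depend on the input.

Take an instance of SUM. After a negligible perturbation, its processing times and weights are positive. By Theorem 1 it suffices to approximate each block separately. Scale a block so that its processing times $w_j$ and its weights $a_j$ both sum to 1. Every order then has $G(v)\le v$, and its classical cost $\int_0^1(1-G)$ lies in $[\frac12,1]$.

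We build an instance of $\mathrm{SUM}_S$ with budget $mb$. If $m=1$, we keep the block and read $w_j$ as work. If $m>1$, we replace job $j$ by $m$ parallel copies of work $w_j$ and weight 0, all preceding a terminal job of work 0 and weight $a_j$. This terminal precedes the copies of all successors of $j$, and we denote its completion time by $C_j$.

Run the assumed algorithm, and output the order $\sigma$ of non-decreasing $C_j$, with ties broken consistently with the precedence constraints. Let $c^*$ be the classical optimum of the block. If $c^*\ge\frac12+\delta$, then any order has ratio at most $2/(1+2\delta)$.

Suppose instead that $c^*<\frac12+\delta$. The function $G^*$ of an optimal classical order then satisfies $\int_0^1(v-G^*(v))\,dv<\delta$. Execute this order with the profile $x$, running the copies of each job simultaneously. This respects the budget. By (3), the $q$-th power of its objective value is
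$$N^q+\int_0^1(t^q)'(v)\,\big(v-G^*(v)\big)\,dv\ \le\ N^q+\delta qX^q.$$
So the schedule returned by the algorithm has value at most the left side of (4).

Consider a job with $V_j>1-\delta$ in $\sigma$. By time $C_j$, the returned schedule has executed $mV_j$ units of work, using processor time at most $mC_j$ and energy at most $mb$. Jensen's inequality gives $\varphi(C_j/V_j)\le b/V_j$, and therefore
$$C_j\ge(1-\delta)\,h\big(b/(1-\delta)\big).$$
If such jobs had total weight at least $1-\delta$, the value of the schedule would be at least the right side of (4), a contradiction. Hence $G_\sigma(1-\delta)>\delta$. The classical cost of $\sigma$ is then at most $1-\delta^2\le2(1-\delta^2)c^*$.

In both cases the ratio is at most $\max\{2/(1+2\delta),\,2-2\delta^2\}<2$. □

**COROLLARY 1.** *Assume (H). On one processor without release dates, $\rho_q(P)$ is the best constant approximation ratio for $\mathrm{SUM}_S$. If $\rho_q(P)=\infty$, no constant ratio is achievable.*

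For $m=1$ the reduction keeps equal weights equal. Woeginger [20] showed that SUM with unit weights has the same approximation threshold as SUM. Corollary 1 therefore also holds for the unweighted average completion time.

*Remark.* Hypothesis (H) also follows from the hardness of a relaxed two-layer case of the ordering problem of Bazzi and Norouzi-Fard [4]. Take $n$ jobs of unit length and zero weight, with arcs to $n$ jobs of zero length and unit weight. If the layers split into $k$ equal ordered parts with no arc going back by more than one part, the optimum is at most $(\frac12+O(\frac1k))n^2$. If any two sets of $\delta n$ jobs from different layers are joined by an arc, it is at least $(1-\delta)^2n^2$. A recent preprint of Jansen and Ohnesorge [9] reports NP-hardness of a layered gap problem of this kind, which would reduce (H) to P $\ne$ NP. We have not verified that result and do not rely on it.

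**The Value of the Threshold.**
Part (a) below reduces $\rho(P)$ to a one-parameter condition. The inequality in part (b) is a one-sided form of the known moment–entropy inequality for Rényi entropy [11]; we include its short proof.

**PROPOSITION 1.**

*(a) Let $\psi(\lambda)=\inf_x(\varphi(x)+\lambda x)$. Then $\rho(P)\le r$ if and only if $\psi(\lambda)\le\int_0^1\psi(r\lambda u)\,du$ for all $\lambda\ge0$.*

*(b) Let $P(s)=s^\alpha$ and $\gamma=\alpha/(\alpha-1)$. Then*
$$\rho_q(P)=\Big(1+\frac1{q\gamma}\Big)^{\gamma}(1+q\gamma)^{1/q}\int_0^1(1-u^q)^\gamma\,du.$$
*In particular, $\rho(P)=(2-1/\alpha)^{\alpha/(\alpha-1)}$.*

*(c) If $P$ is affine on $[s,Rs]$ and not proportional to the speed there, then $\rho(P)\ge1+\sqrt R$. If $P$ is linear on $[0,s]$ and $s_{\max}=Rs$, then $\rho(P)\le1+\sqrt R$.*

PROOF. All profiles here have length 1, so $N_1(x)=\int_0^1(1-v)x(v)\,dv$.

(a) By convex duality, $\varphi(y)=\sup_{\lambda\ge0}(\psi(\lambda)-\lambda y)$. The inequality $M(x)\le rN_1(x)$ is equivalent to $\varphi(rN_1(x))\le b(x)$. It is therefore equivalent to
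$$\psi(\lambda)\le\int_0^1\big(\varphi(x(v))+r\lambda(1-v)x(v)\big)\,dv\qquad\text{for all }\lambda\ge0.$$
The right side is at least $\int_0^1\psi(r\lambda u)\,du$. Optimizing the value of $x$ on each cell of a fine grid gives Riemann sums of this integral, so the integral is the infimum over all profiles.

(b) Write $M=M(x)$, $N=N_q(x)$ and $L^q=(1+q\gamma)N^q$. Here $\int_0^1x^{1-\alpha}=M^{1-\alpha}$. Hölder's inequality gives
$$L^q-N^q\le\int_0^1(L^q-t^q)_+\,dv\le\Big(\int_0^1(L^q-t^q)_+^\gamma\,x\,dv\Big)^{1/\gamma}M^{-1/\gamma}.$$
Since $x\,dv=dt$, the last integral is at most $L^{q\gamma+1}\int_0^1(1-u^q)^\gamma du$. Solving for $M/N$ gives the stated value as an upper bound.

Now let the speed at time $t\in[0,L)$ be proportional to $(L^q-t^q)^{\gamma-1}$. A beta integral gives $N^q=L^q/(1+q\gamma)$, and equality holds in every step above. To obtain a step function, replace this $x$ by its averages on a fine grid. This does not decrease $M$, and the resulting values of $N_q$ converge to $N$.

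(c) Scale time so that the speeds in $[s,Rs]$ correspond to $x\in[1,R]$. Put $\theta=1/(1+\sqrt R)$, and let $x^*$ equal 1 on $[0,1-\theta]$ and $R$ afterwards. Then $\int x^*=\sqrt R$ and $N_1(x^*)=\theta\sqrt R$. Under the first assumption, $\varphi$ is affine and strictly decreasing on $[1,R]$. Thus $M(x^*)=\int x^*$, and $\rho(P)\ge1/\theta$.

Under the second assumption, $\varphi$ is constant on $[R,\infty)$, so it suffices to consider profiles with values in $[1,R]$. Among these, $x^*$ maximizes $\int_0^1(\theta-(1-v))\,x(v)\,dv$, and the maximum is 0. By (1), $M(x)\le\int x\le N_1(x)/\theta$. □

This proves all entries of the table in Section 1. The last one follows because the ratios of consecutive speeds are unbounded. Note also that $\rho_q(s^\alpha)\to1$ as $q\to\infty$, in agreement with the lossless result of [2] for the makespan.

## 3. PARALLEL PROCESSORS

From now on $q=1$ and $\rho=\rho(P)<\infty$. In this section we allow release dates, and $m$ is part of the input. Equalizing speeds within a block controls the load, but it may slow down a critical chain. We will show that a single choice of speeds controls both.

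**Algorithm's Ingredients.**
We use an interval-indexed relaxation in the tradition of [1, 5, 7]. Let
$$T=\max\Big\{\max_jr_j,\ \frac{w(\mathcal J)}m\,h\big(E/w(\mathcal J)\big)\Big\}.$$
Every feasible schedule has length at least $T$, so $T\le OPT$. A sequential schedule at constant speed finishes by $(m+1)T$. Hence $H=A(m+1)T$ bounds $OPT$, and also the length of an optimal schedule.

Put $\tau_0=0$ and $\tau_l=(1+\varepsilon)^{l-1}\varepsilon T/A$ for $l\ge1$, stopping once $\tau_l\ge H$. The variables $z_{jl}$ and $y_{jl}$ represent the work and the processor time of job $j$ in $(\tau_{l-1},\tau_l]$. The convex program CP minimizes $\sum_ja_j\bar C_j$ over non-negative variables subject to
$$\sum_lz_{jl}=w_j,\qquad\sum_ly_{jl}=u_j\qquad\text{for all }j,\tag{5}$$
$$\sum_j\sum_{l'\le l}y_{jl'}\le m\tau_l\qquad\text{for all }l,\tag{6}$$
$$\sum_{j,l}z_{jl}\,\varphi(y_{jl}/z_{jl})\le E,\tag{7}$$
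$$w_jD_j\ge\sum_l\tau_lz_{jl},\qquad\bar C_j=D_j+u_j/2\qquad\text{for all }j,\tag{8}$$
$$\bar C_j\ge r_j+u_j\ \text{ for all }j,\qquad\bar C_k\ge\bar C_j+u_k\ \text{ if }j\text{ precedes }k.\tag{9}$$
Terms of (7) with $z_{jl}=0$ are zero.

Given an optimal schedule with completion times $C_j^*$, read off $z$ and $y$, and set $\bar C_j=(1+\varepsilon)C_j^*+\tau_1$. Constraint (8) holds because $\tau_l\le(1+\varepsilon)t+\tau_1$ for $t\in(\tau_{l-1},\tau_l]$, and the work of $j$ is done at average time $C_j^*-u_j/2$. The other constraints are immediate. So CP has value at most $(1+2\varepsilon)OPT$.

Fix an optimal solution of CP, and let $b_j$ be the contribution of job $j$ to (7). Number the jobs by non-decreasing $D_j$. By (8) and (9), this can be done consistently with the precedence constraints. Jobs of zero work receive $p_j=0$ and are ignored when choosing speeds. For the others, Jensen's inequality gives
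$$w_j\varphi(u_j/w_j)\le b_j.\tag{10}$$

We use the following *separation principle*. Let $K\subseteq\mathbb R^n_{\ge0}$ be closed and convex, and let $Q=\{p\ge0:Zp\le c\}$ be non-empty and bounded. If for every $\pi\ge0$ some $p\in K$ satisfies $\pi^TZp\le\pi^Tc$, then $K\cap Q\ne\emptyset$. Indeed, otherwise some vector $g$ has $g^Tp>\max_{p'\in Q}g^Tp'$ for all $p\in K$. Linear programming duality gives $\pi\ge0$ with $\pi^TZ\ge g^T$ and $\pi^Tc=\max_{p'\in Q}g^Tp'$, a contradiction.

**LEMMA 2.** *For every $S\subseteq\mathcal J$ there are processing times $(p_j)_{j\in S}$, of total energy at most $\sum_{j\in S}b_j$, such that*
$$\sum_{k\in S,\,k\le j}p_k\le\rho mD_j\qquad\text{for all }j\in\mathcal J.$$

PROOF. Since $D$ is non-decreasing, it suffices to consider $j\in S$. Let $\pi_j\ge0$, $j\in S$, be multipliers for these inequalities.

Call $(j,l)$ a *piece* if $z_{jl}>0$. Concatenate the pieces of the jobs in $S$ by non-decreasing $l$, giving piece $(j,l)$ the length $z_{jl}$ and the value $y_{jl}/z_{jl}$. This is a profile of length $w(S)$ and energy $\sum_{j\in S}b_j$. By (6), its time function satisfies $t\le m\tau_l$ on piece $(j,l)$.

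Regard $S$ as a chain in index order with weights $\pi_j$, and take its Sidney decomposition. Apply Lemma 1 to our profile at the block boundaries, and execute the chain with $\hat x$. The resulting processing times have the required energy and satisfy
$$\sum_{j\in S}\pi_j\sum_{k\in S,\,k\le j}p_k\le\sum_i\pi(B_i)\,\hat t(v_i)\le\rho\int tF'.$$

Let $d(j)$ be the density of the block containing $j$. The function that equals $d(j)$ on the pieces of $j$ is a rearrangement of $F'$. Since $F'$ is non-increasing and $t$ is increasing, the rearrangement inequality and (8) give
$$\int tF'\le\sum_{j\in S}d(j)\sum_lm\tau_lz_{jl}\le m\sum_{j\in S}d(j)w_jD_j.$$
By Theorem 1, each prefix sum of $(\pi_j)$ is at most the corresponding prefix sum of $(d(j)w_j)$, and the totals agree. As $D$ is non-decreasing, summation by parts gives
$$\sum_{j\in S}d(j)w_jD_j\le\sum_{j\in S}\pi_jD_j.$$
The three displayed inequalities verify the hypothesis of the separation principle, with $K$ the set of processing times that meet the energy bound. □

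Lemma 2 holds for every subset of the jobs. We can therefore let the multipliers decide which jobs have their speeds equalized and which keep their durations $u_j$.

**LEMMA 3.** *For every $\eta\in(0,1)$ there are processing times of total energy at most $E$ such that*
$$p_j\le\frac{u_j}\eta\qquad\text{and}\qquad\sum_{k\le j}p_k\le\frac{\rho mD_j}{1-\eta}\qquad\text{for all }j.\tag{11}$$

PROOF. Let $\mu_j\ge0$ and $\pi_j\ge0$ be multipliers for the two families in (11). Put $\lambda_j=\sum_{k\ge j}\pi_k$ and
$$S=\{j:\lambda_j\ge(1-\eta)(\lambda_j+\mu_j)\}.$$
Choose $p$ on $S$ by Lemma 2, and set $p_j=u_j$ outside $S$. By (10), the energy is at most $E$. Outside $S$ we have $\lambda_j+\mu_j\le\mu_j/\eta$. Therefore
$$\sum_j(\lambda_j+\mu_j)p_j\le\frac{\sum_{j\in S}\lambda_jp_j}{1-\eta}+\frac{\sum_{j\notin S}\mu_ju_j}\eta\le\sum_j\pi_j\frac{\rho mD_j}{1-\eta}+\sum_j\mu_j\frac{u_j}\eta .$$
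The separation principle completes the proof. □

The last ingredient is a version of list scheduling by midpoints, due to Queyranne and Schulz [15]. Start the jobs in index order. Each job starts at the earliest time, no earlier than the previous start, at which it is released, its predecessors are complete and a processor is free.

**LEMMA 4.** *Let $K_1\le K_2\le\cdots$ satisfy $K_j\ge r_j$ for all $j$, and $K_k\ge K_i+p_i/2$ whenever $i$ precedes $k$. Then the list schedule has*
$$C_j\le\frac1m\sum_{k<j}p_k+2K_j+p_j.$$

PROOF. Let $s_j$ be the start time of job $j$. Call an instant *free* if fewer than $m$ jobs are running, and let $I(t)$ be the measure of the free instants before $t$. Only jobs $k<j$ run before $s_j$, so $s_j-I(s_j)\le\frac1m\sum_{k<j}p_k$. It remains to prove $I(s_j)\le2K_j$, which we do by induction.

Suppose that $I(s_j)>0$, and let $t$ be the right end of the last free interval in $[0,s_j)$. Some job $k\le j$ starts at $t$; take the smallest such $k$. Just before $t$, all earlier jobs had started and a processor was free. So either $r_k=t$, or a predecessor $i$ of $k$ completes at $t$. In the first case $I(s_j)\le r_k\le K_j$. In the second,
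$$I(s_j)=I(t)\le I(s_i)+p_i\le2K_i+p_i\le2K_k\le2K_j.\qquad\square$$

**The Algorithm.**
Put $\eta=\sqrt2/(\sqrt\rho+\sqrt2)$.

**Algorithm 2**

1. Solve CP and number the jobs as above.
2. Find processing times of minimum energy subject to (11). This is a convex program.
3. Output the list schedule.

**THEOREM 4.** *For $q=1$ and $\rho=\rho(P)<\infty$, Algorithm 2 is a $(1+2\varepsilon)(\sqrt\rho+\sqrt2)^2$-approximation for $\mathrm{SUM}_S$ with release dates on any number of processors.*

PROOF. The budget is respected by Lemma 3. By (8), (9) and (11), the numbers $K_j=D_j/\eta$ satisfy the assumptions of Lemma 4. Hence
$$C_j\le\frac{\rho D_j}{1-\eta}+\frac{2D_j+u_j}\eta\le\Big(\frac\rho{1-\eta}+\frac2\eta\Big)\bar C_j=(\sqrt\rho+\sqrt2)^2\,\bar C_j.$$
Multiply by $a_j$ and sum over the jobs. □

## 4. A GENERALIZED FRAMEWORK

In this section $P(s)=s^\alpha$, so $\rho=(2-1/\alpha)^{\alpha/(\alpha-1)}<e$. We give a counterpart of the makespan framework of [2] for the weighted completion time.

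Let $\Pi$ be a classical problem in which operations $o$ have processing times $p_o$ and the objective is $\sum_oa_oC_o$. Each operation uses one processor at a time. Operations of length zero may represent the completion of whole jobs. Let $\Pi_S$ be the version with works and an energy budget. We need the following ingredients.

- Polynomially many *resources* $(R_k,m_k)$, such that at most $m_k$ operations of the set $R_k$ can run at any time. They give the standard inequalities
$$\sum_{o\in S}p_o\Big(C_o-\frac{p_o}2\Big)\ge\frac{p(S)^2}{2m_k}\qquad\text{for all }S\subseteq R_k.\tag{12}$$
- Polynomially many *linear bounds*, valid for every $p$ and every feasible schedule:
$$g_i(C)\ge f_i(p)+c_i.\tag{13}$$
Here $c_i\ge0$, the linear form $f_i$ has non-negative coefficients, and the coefficients of the linear form $g_i$ have a non-negative sum. Release dates, precedence constraints and precedence delays are of this form.
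- A polynomial time algorithm $\mathcal A$ that, given $p$ and any $C\ge0$ satisfying (12) and (13), returns a schedule of cost at most $\beta\sum_oa_oC_o$.
- A bound $0<T\le OPT$ and a bound $H$ on the length of an optimal schedule for $\Pi_S$, with $\log(H/T)$ polynomial. In our examples these come from a sequential schedule, as in Section 3.

We modify CP by imposing (6) separately on each resource $R_k$, with capacity $m_k$, and by replacing (9) with $g_i(\bar C)\ge f_i(u)+c_i$. The solution constructed in Section 3 remains feasible, so the value is at most $(1+2\varepsilon)OPT$. This also holds if $\Pi$ allows preemption, since the work of $o$ is then done at average time at most $C_o^*-u_o/2$.

**Algorithm 3**

1. Solve the modified CP, and let $b_o$ be the energy it assigns to operation $o$.
2. Define $p_o$ by $w_o^\alpha/p_o^{\alpha-1}=b_o$, with $p_o=0$ if $w_o=0$.
3. Run $\mathcal A$ on $p$ and $C=\frac\rho2\bar C$.

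**THEOREM 5.** *For $P(s)=s^\alpha$ and any $\Pi$ with the above ingredients, Algorithm 3 is a $(1+2\varepsilon)\beta\rho/2$-approximation for $\Pi_S$. Under (H), no constant smaller than $\rho/2$ gives such a guarantee for all these problems.*

PROOF. The energy is $\sum_ob_o\le E$, and (10) gives $p_o\le u_o$. Since $\rho/2\ge1$, the pair $(p,C)$ satisfies (13).

Let $S\subseteq R_k$ be a non-empty set of operations of positive work. Concatenate their pieces as in Lemma 2, but multiply the work of each piece of $o$ by $p_o/w_o$, keeping its duration. Operation $o$ now has work $p_o$ and energy $(p_o/w_o)^\alpha b_o=p_o$. The resulting profile has length $p(S)$ and $M=1$. By (2), (6) and (8),
$$p(S)^2\le\rho\int t\le\rho\,m_k\sum_{o\in S}p_oD_o.\tag{14}$$
Since $C_o-p_o/2\ge\frac\rho2(\bar C_o-u_o/2)=\frac\rho2D_o$, inequality (12) follows. The schedule therefore costs at most $\beta\frac\rho2\sum_oa_o\bar C_o$.

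For the last claim, take $\Pi$ to be SUM. By (12), the jobs with $C_j\le t$ have total length at most $2t$. Scheduling by non-decreasing $C_j$ thus gives $\beta=2$, as in [7]. A smaller transfer factor would contradict Corollary 1. □

**COROLLARY 2.** *For $P(s)=s^\alpha$ and $q=1$, the problem $\mathrm{SUM}_S$ with release dates on any number of processors has a $(\rho+2+\varepsilon)$-approximation algorithm.*

PROOF. Apply Step 2 of Algorithm 3 to the CP of Section 3. Inequality (14) for $S=\{1,\dots,j\}$ gives $\sum_{k\le j}p_k\le\rho mD_j$. Since $p\le u$, Lemma 4 applies with $K_j=D_j$ and gives $C_j\le(\rho+2)\bar C_j$. □

### 4.1 An Example: Open Shops

**Problem Statement.**
Each job $j$ has a positive weight and one operation of work $w_{ij}$ on each processor $i$. It completes when its last operation does. There are no release dates and no preemptions. In the *open shop*, operations of the same job may not overlap. In the *concurrent open shop* they may. We minimize the total weighted completion time of the jobs under an energy budget.

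**Algorithm's Ingredients.**
The processors are resources of capacity 1. The linear bounds are $C_j\ge C_{ij}$ and, for the open shop, $C_j\ge\sum_ip_{ij}$. By (12), the jobs with $C_j\le t$ place a load of at most $2t$ on each processor. For the concurrent open shop, ordering the jobs by $C_j$ on every processor therefore gives $\beta=2$.

For the open shop we use geometric batching, as in [16]. Draw $U$ uniformly from $[0,1)$ and put $t_k=e^{k+U}$ for $k\in\mathbb Z$. Batch $k$ consists of the jobs with $t_{k-1}<C_j\le t_k$. The batches are scheduled greedily, one after the other.

An operation waits within its batch only while its processor or its job is busy. So batch $k$ takes time at most $2t_k+t_k$, and it finishes by $3t_ke/(e-1)$. For each job $j$, the expected value of $t_k$ for its batch is $(e-1)C_j$. Hence $\beta=3e$. Only linearly many batchings arise as $U$ varies, so all of them can be tried.

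**Algorithm.**
Running Algorithm 3 with these two procedures gives the following result.

**THEOREM 6.** *For $P(s)=s^\alpha$ and a hard energy budget, the total weighted completion time can be approximated within $\rho+\varepsilon$ in the concurrent open shop, and within $\frac{3e}2\rho+\varepsilon$ in the open shop.*

For the concurrent open shop, the guarantee of [1] without energy augmentation is $\min_{0<y<1}\frac1{y^\gamma(1-y)}+\varepsilon=(1+\gamma)\rho+\varepsilon$, where $\gamma=\alpha/(\alpha-1)$. Theorem 6 removes the factor $1+\gamma$, which is unbounded as $\alpha\to1$.

## 5. CONCLUSIONS

For makespan algorithms based on linear lower bounds, an energy budget costs nothing in the approximation ratio [2]. For the weighted completion time with precedence constraints on one processor, it moves the threshold from $2$ to exactly $\rho(P)$, assuming (H). The increase is less than a factor $e/2$ for $P(s)=s^\alpha$, and it can be arbitrarily large when the available speeds are far apart.

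The exact threshold on parallel processors remains open, as it does at fixed speed. Under (H), it lies between $\rho(P)$ and $(\sqrt{\rho(P)}+\sqrt2)^2$. We do not know whether $\rho(P)+O(1)$ is achievable for every convex power function, as it is for $s^\alpha$.
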